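# Classical Solvability of the Forward Equations for Stochastic Hybrid Models of Responsive Loads

Claude

*Autonomous unpublished manuscript*

**Abstract.** A population of responsive loads is commonly described by coupled Fokker–Planck equations with absorbing, continuity and conservation conditions on the switching surfaces. Zhao and Zhang derived these equations for a stochastic hybrid system under the hypothesis that a piecewise $C^{2,1}$ density exists. This paper studies when that hypothesis is true. We consider smooth, separated surfaces without corners, smooth coefficients with bounded noise and drift of at most linear growth, and switching intensities that create no additional interfaces. Suppose that, in each of the two modes it connects, every surface is uniformly crossed either by the noise or by the drift alone. We prove that smooth, compactly supported, compatible initial data then produce a piecewise $C^\infty$ density that satisfies the forward equations pointwise. The noise may otherwise be arbitrarily degenerate. For compact surfaces consisting of exit points, the crossing condition is also necessary, even for piecewise $C^{2,1}$ regularity. If Hörmander's condition is added to the crossing condition, the density is piecewise smooth at positive times for every initial law.

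## I. Introduction

Air conditioners, water heaters and electric vehicles can shift their consumption at the request of an aggregator. The response of many such devices is predicted from the probability density of a typical one. Each device changes mode when its state reaches a threshold, so the equation for this density needs conditions describing how probability leaves one mode and enters the next.

Malhamé and Chong [2] obtained such conditions for thermostatically controlled loads with one temperature variable. Their equations underlie much of the later work on demand response, including [3], [4]. Zhao and Zhang [1] extended them to multi-dimensional stochastic hybrid systems (SHS) with forced and random switching and possibly degenerate noise. Theorems 1 and 2 of [1] give the partial differential equation (PDE) and its three boundary conditions.

Those theorems start from the hypothesis that the density exists and is piecewise $C^{2,1}$. Conditions that guarantee this are left open in [1], as are well-posedness and continuous dependence on the load parameters. Standard parabolic theory does not settle these questions. Noise may act on only some of the states, and it never acts on parameters that are appended to the state.

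This paper replaces the hypothesis on the unknown density by a condition on the model. We say that an SHS is of *pure type* if, in each of the two modes it connects, every switching surface is crossed either by the noise at all of its points or by the drift alone at all of its points. Under the standing assumptions of Section IV-A, we prove three results.

1. If the SHS is uniformly of pure type, smooth compatible initial data with compact support give a piecewise $C^\infty$ density that solves the equations of [1] (Theorem 1). No ellipticity or bracket condition is imposed.
2. For compact surfaces consisting of exit points, pure type is *equivalent* to the validity of the hypothesis of [1] for all smooth initial data compactly supported away from the surfaces (Theorem 2).
3. For a uniformly pure SHS satisfying Hörmander's condition, the density is piecewise $C^\infty$ at positive times for every initial law (Theorem 3).

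Our assumptions on the data are stronger than those of [1]. In particular, we require infinitely differentiable coefficients and exclude corners.

The closest general results are those of Bect, Baili and Fleury [5] and Bect [6], whose pointwise boundary conditions also presuppose a piecewise smooth density. Recent papers derive forward equations on manifolds with isotropic noise [7] and for resets that change dimension [8]. Existence results are known in special classes. Liu, Wang, Zhang and Zhou [9] construct classical solutions for the one-dimensional integrate-and-fire process. Gwiżdż and Tyran-Kamińska [10] obtain integrable densities for piecewise deterministic processes. Hu, Nualart, Sun and Xie [11] obtain smooth densities under Markovian switching without boundaries. Boundary regularity for a single degenerate equation is classical [12], [13], [14], and our two surface types come from Fichera's classification [13].

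The additional difficulty in an SHS is that the outflow of one mode is a surface source for the next, and this happens arbitrarily often. An estimate that loses derivatives at each switching cannot be iterated. Our main estimate controls the outflow with no such loss. Several tools around it are borrowed: tangential vector fields and elliptic regularization [12], [15], expansion in the number of jumps [9], Hopf-type barriers [16], and Feynman–Kac penalization.

Section II introduces an example and Section III the model. Section IV states the results, Section V applies them, and Section VI concludes. The longer proofs are in the Appendix.

**Notation.** $C_b^\infty$ consists of the functions that are bounded together with all their derivatives. For functions of $(t,x)$, the bounds are required on bounded time intervals only. We write $H^\infty=\bigcap_m H^m$, and $\delta_\Gamma$ for the surface measure on $\Gamma$. If $\Gamma$ has unit normal $\nu$, then $[u]$ is the limit of $u$ from the side into which $\nu$ points minus its limit from the other side.

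## II. Motivating Example

The second-order air conditioner (HVAC) model of [1], [4] is
$$dx=(Ax+B_q)\,dt+\sigma\,dW,\qquad q\in\{0,1\}.\tag{1}$$
Here $x_1$ and $x_2$ are the air and mass temperatures, $A_{12},A_{21}>0$, and $B_0-B_1$ has a positive first component. The OFF mode lives on $X_0=\{x_1<u_{\rm set}+\delta\}$ and the ON mode on $X_1=\{x_1>u_{\rm set}-\delta\}$, where $\delta>0$. The mode changes at the boundary.

One may put noise on both temperatures, on the air temperature only, or on neither. The formal derivation of the PDE is the same in all three cases. We shall see that the first two models have piecewise smooth densities at positive times for every initial law. The third can fail to have a piecewise $C^{2,1}$ density even when the initial density is smooth and supported away from the thresholds.

## III. SHS Model for Load Population

Let $Q$ be a finite set of modes. Let $q\mapsto q^+$ be a permutation of $Q$ without fixed points, with inverse $q\mapsto q^-$. In mode $q$, the continuous state lies in an open set $X_q\subset\mathbb R^n$ and satisfies
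$$dx=f_q(t,x)\,dt+\sigma_q(t,x)\,dW.\tag{2}$$
The mode changes to $q^+$ when $x$ hits $\mathcal G_q:=\partial X_q$. It also changes to $q^+$ at random, with intensity $\lambda_q(t,x)$. The continuous state does not jump. A terminal mode is represented by $X_q=\mathbb R^n$ and $\lambda_q=0$.

Loads are forced into mode $q$ on $\mathcal S_q:=\mathcal G_{q^-}$. This surface divides $X_q$ into the *cells*
$$X_q^1=X_q\cap X_{q^-},\qquad X_q^2=X_q\setminus\bar X_{q^-}.$$
We denote the density in mode $q$ by $p_q$ and extend it by zero outside $X_q$.

Let $\Sigma_q=\sigma_q\sigma_q^T$, and define
$$b_q=f_q-\tfrac12\nabla\cdot\Sigma_q,\qquad \gamma_q(u)=b_qu-\tfrac12\Sigma_q\nabla u,\qquad P_qu=\partial_tu+\nabla\cdot\gamma_q(u).\tag{3}$$
The forward equation of [1] is
$$P_qp_q=(\mathcal Kp)_q:=\lambda_{q^-}p_{q^-}-\lambda_qp_q\quad\text{in each cell}.\tag{4}$$
With $\nu$ the outer normal of $X_q$, its boundary conditions on $\mathcal G_q$ are
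$$p_q\,\Sigma_q\nu=0,\tag{5}$$
$$[p_{q^+}]\,\Sigma_{q^+}\nu=0,\tag{6}$$
$$[\gamma_{q^+}(p_{q^+})]\cdot\nu=k_q,\qquad\text{where } k_q:=\gamma_q(p_q)\cdot\nu .\tag{7}$$
These are the absorbing, continuity and conservation conditions. We call $k_q$ the *outflow*. When the mode is understood, $Y_j=\sigma_j\cdot\nabla$ is the vector field given by the $j$th column of $\sigma$, and $Yu=\sigma^T\nabla u$.

## IV. PDE Characterization of Aggregate Dynamics

### A. Standing Assumptions

The following assumptions hold throughout.

**Assumption 1.** $X_q=\{\rho_q>0\}$ with $\rho_q\in C_b^\infty(\mathbb R^n)$, and $\mathcal G_q$ is connected or empty. For some $r_0>0$, we have $|\nabla\rho_q|\ge r_0$ and $\rho_{q^+}>r_0$ on the *collar* $\{|\rho_q|\le r_0\}$.

**Assumption 2.** $\sigma_q\in C_b^\infty$ and $f_q/\omega\in C_b^\infty$, where $\omega$ is either the constant $1$ or the function $(1+|x|^2)^{1/2}$.

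**Assumption 3.** $\lambda_q=\ell_q\mathbf 1_{X_q\cap X_{q^+}}$ with $0\le\ell_q\in C_b^\infty$. If $q^+\ne q^-$, then $\ell_q$ vanishes on the collars of $\mathcal G_{q^+}$ and $\mathcal G_{q^-}$.

The last requirement is void for two modes. In general, it prevents random switching from creating interfaces inside a cell.

*Remark 1.* Zeno executions need not be excluded by assumption. Up to an accumulation time of switchings, $x$ is an Itô process whose coefficients grow at most linearly, so it has a finite limit there. Only finitely many random switchings occur in bounded time. Between two consecutive switchings that are both forced, $x$ moves at least a fixed distance. Hence switchings cannot accumulate.

**Definition 1** (Pure type). Let $q'\in\{q,q^+\}$, and put $a_{q'}=\nu^T\Sigma_{q'}\nu$ on $\mathbb R\times\mathcal G_q$. For the mode $q'$, the surface $\mathcal G_q$ is

- *diffusive* if $a_{q'}>0$ everywhere;
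- *ballistic* if $a_{q'}=0$ and $b_{q'}\cdot\nu\neq0$ everywhere, with $b_{q'}\cdot\nu>0$ when $q'=q$.

The SHS is of *pure type* if every nonempty surface is diffusive or ballistic for each of its two modes. The two types may differ. The SHS is *uniformly* of pure type if, on bounded time intervals, $a_{q'}$ has a positive lower bound in the diffusive case and $|b_{q'}\cdot\nu|/\omega$ has one in the ballistic case.

Uniformity is automatic on compact surfaces.

**Definition 2** (Exit point). Let $\mathcal M_qv=\frac12\nabla\cdot(\Sigma_q\nabla v)-b_q\cdot\nabla v$. A point of $\mathbb R\times\mathcal G_q$ is an *exit point* if $a_q>0$ or $\mathcal M_q\rho_q>0$ there.

Suppose that $a_q$ vanishes on a relatively open part of the surface. Near that part $Y_j\rho_q=c_j\rho_q$ with $c_j$ smooth, so $\nabla\cdot(\Sigma_q\nabla\rho_q)=0$ on it. With $L_q$ the generator of (2), it follows that
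$$\mathcal M_q\rho_q=-L_q\rho_q=|\nabla\rho_q|\,b_q\cdot\nu\tag{8}$$
there. Thus, when $\sigma_q=0$, or when $\sigma_q$ is constant and the surface is flat, the exit points form exactly the outflow surface defined in [1].

### B. Preliminaries on the Forward Equation

A function $p=(p_q)$ with initial time $s$ is called *classical* if each $p_q$ is continuous on $[s,\infty)\times\bar X_q^i$ and $C^{2,1}$ on $(s,\infty)\times\bar X_q^i$, for $i=1,2$. Boundary values are one-sided limits. We take $s=0$ unless stated otherwise.

Let $u$ be $C^{2,1}$ up to both sides of a surface $\Gamma$, and let $\{Pu\}$ be the value of $Pu$ off $\Gamma$. The divergence theorem gives the distributional identity
$$Pu=\{Pu\}+[\gamma(u)]\cdot\nu\,\delta_\Gamma-\tfrac12\nabla\cdot\big([u]\,\Sigma\nu\,\delta_\Gamma\big).\tag{9}$$
The first lemma is the result of [1] in our setting.

**Lemma 1** (Zhao and Zhang). *If the SHS has a classical density $p$, then $p$ satisfies (4)–(7).*

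*Proof.* Let $\psi_q\in C_c^\infty((s,\infty)\times\mathbb R^n)$ satisfy $\psi_q=\psi_{q^+}$ on $\mathcal G_q$. Forced switchings do not change the value of $\psi$, so Itô's formula gives $\sum_q\langle P_qp_q-(\mathcal Kp)_q,\psi_q\rangle=0$. Now use (9). Test functions supported inside a cell give (4). Functions $\rho\varphi$ in a single mode, where $\rho$ defines one of its surfaces and $\varphi$ is supported in that collar, give $[p]\,\nu^T\Sigma\nu=0$. This is (5) and (6), because $\Sigma\ge0$. Taking $\psi_q=\psi_{q^+}$ supported in the collar of $\mathcal G_q$ gives (7). ∎

We also need to recognize a solution of the PDE as the law of the process.

**Lemma 2** (Identification). *Let the SHS be of pure type. Let $p$ be a classical solution of (4)–(7) whose initial value is a probability density. Suppose that $p_q$, its cellwise gradient and $k_q$ are integrable over bounded time intervals. Then $p$ is the density of the SHS with that initial law.*

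*Proof.* See Appendix A. ∎

### C. PDE Model

Consider a compactly supported probability density that is smooth up to the boundary of each cell. Equation (4) determines from it a formal Taylor series in $t$. We call the density *compatible* if this series satisfies (5)–(7) to all orders, which is necessary for smoothness up to the initial time.

We call the density *interior* if its $q$th component lies in $C_c^\infty(X_q\setminus\mathcal S_q)$ for every $q$. Interior densities are compatible. Indeed, by Assumption 3, every coefficient of the series vanishes near $\mathcal G_q\cup\mathcal S_q$.

**Theorem 1** (Piecewise smooth density). *Let the SHS be uniformly of pure type, with a compatible initial density. Then it has a density $p$ with*
$$p_q\in C^\infty\big([0,\infty)\times\bar X_q^i\big),\qquad q\in Q,\ i=1,2.$$
*All derivatives of $p_q$ are $O(e^{-|x|/2})$, uniformly on bounded time intervals. Equations (4)–(7) hold pointwise, and $p$ is their only solution with this initial value in the class of Lemma 2.*

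*Proof.* See Appendices B and C. ∎

The next theorem shows that the two surface types cannot be mixed along one surface within one mode, and that there is no third type.

**Theorem 2** (Necessity).

*(a) Let $z_0=(t_0,x_0)\in\mathbb R\times\mathcal G_q$ be an exit point. There are $s<t_0$ and an interior density with the following property. If the SHS started from this density at time $s$ has a classical density, then, near $z_0$, the surface is diffusive or ballistic for each of $q$ and $q^+$.*

*(b) Suppose that all surfaces are compact and consist of exit points. The following are equivalent.*

1. *For every initial time and every interior initial density, the SHS has a classical density.*
2. *The SHS is of pure type.*
3. *For every initial time and every compatible initial density, the conclusions of Theorem 1 hold.*

*Proof.* See Appendix D. ∎

Some exit hypothesis is needed here, since a surface that is never reached has no effect on the density.

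**Theorem 3** (Arbitrary initial laws). *Let the SHS be uniformly of pure type. Suppose that, in each mode, the Lie algebra generated by $\partial_t+b\cdot\nabla$ and the $Y_j$ spans $\mathbb R^{1+n}$ at every point. Then, for every initial law, the SHS has a density with $p_q\in C^\infty((0,\infty)\times\bar X_q^i)$, and (4)–(7) hold for $t>0$.*

*Proof.* See Appendix E. ∎

### D. Load Population with Heterogeneous Parameters

Let the coefficients and surfaces depend on $\theta\in\mathbb R^d$. Following [1], form the *augmented* SHS with state $(x,\theta)$ and $d\theta=0$. It never satisfies Hörmander's condition, but Theorem 1 does not require that condition. Given smooth power ratings $h_q(\theta)$, the mean power of a load is
$$y(t|\theta)=\sum_qh_q(\theta)\int p_q(t,x|\theta)\,dx.$$

**Proposition 1** (Clustering). *Suppose that the augmented SHS, and the SHS for each fixed $\theta$, satisfy Assumptions 1–3 and are uniformly of pure type. Suppose that $\eta(\theta)p(0,x|\theta)$ is an interior density of the augmented SHS for every probability density $\eta\in C_c^\infty(\mathbb R^d)$. Then $p_q(t,x|\theta)$ is jointly smooth up to the boundary of each augmented cell, and $y$ is smooth.*

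*Moreover, let $\theta^1,\dots,\theta^{n_s}$ lie in a compact convex set $\Theta$, and partition them into clusters $\mathcal I_j$ with means $\bar\theta^j$. Then*
$$\sup_{0\le t\le T}\Big|\frac1{n_s}\sum_iy(t|\theta^i)-\sum_j\frac{|\mathcal I_j|}{n_s}\,y(t|\bar\theta^j)\Big|\le\frac{C_{T,\Theta}}{n_s}\sum_j\sum_{i\in\mathcal I_j}|\theta^i-\bar\theta^j|^2.\tag{10}$$

*Proof.* See Appendix F. ∎

The clustering bound in [1] is of first order and assumes regular dependence on $\theta$. The right side of (10) is a multiple of the $k$-means objective. The cancellation of first-order terms at cluster means is familiar from quantization [17], and Theorem 1 supplies the smoothness that it requires.

## V. Applications

### A. HVACs with Noise

Model (1) satisfies Assumptions 1–3 with
$$\rho_0=\tanh(u_{\rm set}+\delta-x_1),\qquad\rho_1=\tanh(x_1-u_{\rm set}+\delta).$$
If $\Sigma_{11}>0$, both surfaces are uniformly diffusive, and Theorem 1 applies. Random switching at constant rates inside the deadband may be added. A smooth setpoint schedule is covered by the change of variable $x_1\mapsto x_1-u_{\rm set}(t)$.

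If $\sigma$ is invertible, Theorem 3 applies. It also applies if the noise acts on the air temperature only, because
$$[\partial_{x_1},\ \partial_t+(Ax+B_q)\cdot\nabla]=A_{11}\partial_{x_1}+A_{21}\partial_{x_2}.$$
In both cases the density is therefore piecewise smooth immediately after a step in the setpoint, although the law produced by the step is generally not compatible.

Now fix $\sigma$ with $\Sigma_{11}>0$, and let $\theta=(A,B_0,B_1,u_{\rm set},\delta)$ range over a compact box on which $\delta>0$. Extend the parameters outside the box as $C_b^\infty$ functions of $\theta$, keeping $\delta$ bounded away from zero. The augmented surfaces are uniformly diffusive, so (10) holds for initial data as in Proposition 1.

### B. HVACs without Noise

Take $\sigma=0$ in (1). Since $A_{12}>0$, there is a point of $\mathcal G_0$ at which the first component of $Ax+B_1$ vanishes. The first component of $Ax+B_0$ is positive there, so it is an exit point. At that point, the surface is neither diffusive nor ballistic for the ON mode.

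By Theorem 2(a), some interior initial density does not produce a classical density. The noiseless second-order model used in [1] must therefore be interpreted in a weaker sense in general. The offending mass temperature may lie outside the range visited in a particular simulation.

### C. Noise in One Mode Only

Consider a first-order thermostat with constant nonzero noise in the OFF mode and no noise in the ON mode. Suppose that the ON drift is negative at both ends of the deadband. Both thresholds are then diffusive for OFF and ballistic for ON, so Theorem 1 applies. At the lower threshold, the OFF density is continuous and its derivative jumps in proportion to the incoming flux. At the upper threshold, the ON density itself jumps in proportion to the incoming flux.

## VI. Conclusion

Under Assumptions 1–3, uniform pure type guarantees piecewise smooth solutions of the forward equations of [1] for compatible data. With Hörmander's condition, it does so at positive times for arbitrary initial laws. For compact surfaces consisting of exit points, pure type is exactly the condition for classical solvability. Domains with corners, and the weaker regularity that remains near a change of type, are not treated here.

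## Appendix

### A. Proof of Lemma 2 (Identification)

Fix $T$ and a constant $\bar\lambda>0$ that bounds all intensities on $[0,T]$. Extend $p$ by zero to $t<0$. By (9) and (4)–(7),
$$(P_q+\bar\lambda)p_q=\mu_q-k_q\delta_{\mathcal G_q},\qquad
\mu_q:=\mu_q^0+(\bar\lambda-\lambda_q)p_q+\lambda_{q^-}p_{q^-}+k_{q^-}\delta_{\mathcal S_q}.\tag{11}$$
Here $\mu^0$ is the initial law placed at $t=0$. Each $\mu_q$ is a finite signed measure on $[0,T)\times X_q$.

Drop the index $q$. For the diffusion (2) without switching, define
$$U\varphi(s,x)=\mathbb E_{s,x}\int_s^Te^{-\bar\lambda(t-s)}\varphi(t,x_t)\,dt.$$
Let $\tau$ be the hitting time of $\mathcal G$. Let $U^0$ be the same kernel stopped at $\tau$, and let
$$J\psi(s,x)=\mathbb E_{s,x}\big[e^{-\bar\lambda(\tau-s)}\psi(\tau,x_\tau);\ \tau<T\big].$$

*Step 1: $p=(\mu-k\delta_{\mathcal G})U$.* Let $\chi_R=\chi(x/R)$, where $\chi\in C_c^\infty$ equals one near the origin. Then
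$$(P+\bar\lambda)(\chi_Rp)=\chi_R(\mu-k\delta_{\mathcal G})-p\,\mathcal M\chi_R-Y\chi_R\cdot Yp.$$
The last two terms tend to zero in $L^1$.

Modify $f$ outside the support of $\chi_R$ so that it belongs to $C_b^\infty$, and call the corresponding kernel $U_R$. For $\varphi\in C_c^\infty((-\infty,T)\times\mathbb R^n)$, the function $U_R\varphi$ is smooth, by smooth dependence on initial data for equations with $C_b^\infty$ coefficients [18]. It vanishes near $T$ and solves $(P^*+\bar\lambda)U_R\varphi=\varphi$ on the support of $\chi_R$. Also, $U_R\varphi\to U\varphi$ boundedly and pointwise. Testing with $U_R\varphi$ and letting $R\to\infty$ proves the identity of measures.

*Step 2: $k\delta_{\mathcal G}=\mu J$.* Started on $\mathcal G$, the diffusion immediately enters $\{\rho<0\}$. In the diffusive case, this follows from the law of the iterated logarithm for the martingale part of $\rho(x_t)$. In the ballistic case,
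$$d\rho(x_t)=L\rho\,dt+\rho\sum_jc_j\,dW_j,$$
with $L\rho<0$ initially by (8), and variation of constants gives the claim. By the strong Markov property, $\tau$ is thus also the entrance time of $\{\rho<0\}$, from any starting point in $\bar X_q$.

Let $V=\mathbf 1_{\{\rho<0\}}$. For bounded continuous $\psi$, set
$$h_l(s,x)=\mathbb E_{s,x}\int_s^Te^{-\bar\lambda(t-s)}\psi(t,x_t)\,lV(x_t)\,e^{-l\int_s^tV(x_{t'})dt'}\,dt.$$
The Markov property gives $h_l=U(lV(\psi-h_l))$. Since $pV=0$, Step 1 shows that $\mu-k\delta_{\mathcal G}$ annihilates $h_l$. As $l\to\infty$, we have $h_l\to J\psi$ boundedly on $[0,T)\times\bar X_q$. Since $J\psi=\psi$ on $\mathcal G$, we obtain $k\delta_{\mathcal G}=\mu J$. Consequently $p=\mu(U-JU)=\mu U^0$.

*Step 3.* Generate the random switchings by thinning a Poisson clock of rate $\bar\lambda$. Let $\Pi$ be the sub-Markov kernel that gives the time and hybrid state just after the next ring or forced switching, provided this occurs before $T$. By Step 2, the definition of $\mu$ in (11) reads $\mu=\mu^0+\mu\Pi$.

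Remark 1 gives $\Pi^i1\to0$ pointwise, so $\mu=\sum_{i\ge0}\mu^0\Pi^i$. Therefore $p=\sum_i\mu^0\Pi^iU^0$, which is the space-time occupation measure of the SHS. This identifies the law for almost every $t$, and right continuity identifies it for every $t$. ∎

### B. Estimates for a Single Mode

Fix $T$ and a mode $q$, and omit $q$ where possible.

We first truncate the drift. Choose a smooth nondecreasing function $\upsilon$ with $\upsilon(s)=s$ for $s\le1$ that is constant for $s\ge2$. For $R\ge1$, replace $\omega$ by $\omega_R=R\,\upsilon(\omega/R)$ and $b$ by $\omega_Rb/\omega$, keeping the old symbols. Now $\omega\ge1$ is bounded, its derivatives of positive order are bounded independently of $R$, and $b/\omega$ is unchanged. **All constants below, including those implicit in $C_b^\infty$, are independent of $R$.**

Let $\rho$ denote the defining function of $\mathcal G$ or of $\mathcal S$. Shrink the collars to $\{|\rho|<r\}$ so that $|Y\rho|$ is bounded below on a diffusive collar and $|b\cdot\nabla\rho|/\omega$ is bounded below on a ballistic one. In the two cases, respectively, put
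$$N=\frac{\sum_j(Y_j\rho)Y_j}{|Y\rho|^2},\qquad N=\frac{b\cdot\nabla}{b\cdot\nabla\rho}.$$
Then $N$ has $C_b^\infty$ coefficients and $N\rho=1$. Fix $\zeta\in C_c^\infty(-r,r)$ with $0\le\zeta\le1$ and $\zeta=1$ on $[-r/2,r/2]$.

Let $\mathcal V$ be the $C_b^\infty$ vector fields in $(t,x)$ that are tangent to both surfaces. As a $C_b^\infty$-module, it is generated by the finitely many fields
$$\partial_t,\qquad \partial_{x_i}-\sum_\rho\zeta(\rho)\rho_{x_i}N,\qquad\zeta(\rho)\rho N.$$
Call these $Z_1,Z_2,\dots$, and let $Z_0$ be multiplication by $\omega$. Write $Z^I$ for a product of $|I|$ of these operators. Define
$$\mathcal D^m=\sum_{|I|\le m}C_b^\infty Z^I,\qquad\mathcal R^m=\sum_jY_j\mathcal D^m+\omega\mathcal D^m.$$
Both are left $C_b^\infty$-modules, and $\mathcal D^m\subset\mathcal R^m$. In a collar, every $C_b^\infty$ field $V$ equals $(V\rho)N$ plus a tangent field.

Let $\mathcal F$ consist of the functions on $(-\infty,T)\times\mathbb R^n$ that vanish for $t<0$ and outside $X_q$, and are $H^\infty$ on each space-time cell. Let $\mathcal H\subset\mathcal F$ consist of those with no jump across a diffusive surface. For $u\in\mathcal H$, the distributions $Y_ju$ are functions, and (9) becomes
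$$Pu=F+g\,\delta_{\mathcal S}-k\,\delta_{\mathcal G},\qquad F\in\mathcal F.\tag{12}$$
Here $g=[\gamma(u)]\cdot\nu$ and $k=\gamma(u)\cdot\nu$. We call $(F,g,k)$ the *data* of $u$.

**Lemma 3** (Commutation). *If $u\in\mathcal H$ has data $(F,g,k)$ and $|I|=m\ge1$, then $Z^Iu\in\mathcal H$ has data*
$$F_I\in\mathcal D^mF+\mathcal R^mu,\qquad g_I\in\mathcal D^mg,\qquad k_I\in Z^Ik+\mathcal D^{m-1}k.\tag{13}$$

*Proof.* In a diffusive collar, $N$ is a combination of the $Y_j$. Hence $\mathcal R^1$ contains $\omega V$ for every $C_b^\infty$ field $V$. Modulo $\mathcal R^1$, we then have
$$Y_jV\equiv(V\rho)Y_jN\equiv(V\rho)NY_j\equiv(V\rho)(Y_j\rho)N^2.$$
In particular, $P\equiv-\frac12|Y\rho|^2N^2$. In a ballistic collar, the $Y_j$ are tangent, so $P\equiv b\cdot\nabla$. Thus
$$N^2\in C_b^\infty P+\mathcal R^1\ \ \text{(diffusive)},\qquad\omega N\in C_b^\infty P+\mathcal R^1\ \ \text{(ballistic)}.\tag{14}$$

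For $Z\in\mathcal V$, direct expansion gives
$$[P,Z]=-\sum_jY_j[Y_j,Z]+\omega V+\omega c,$$
with a $C_b^\infty$ field $V$ and $c\in C_b^\infty$. Away from the surfaces, all fields belong to $\mathcal V$. In a ballistic collar, $[Y_j,Z]$ is tangent. Together with (14) and a partition of unity, these facts show that $[P,Z]\in C_b^\infty P+\mathcal R^1$. We also have $[P,Z_0]\in\mathcal R^0$.

In each of these regions, $[Z,Y_j]\in\mathcal V+\sum_iC_b^\infty Y_i$. Since also $[Z_0,Y_j]\in C_b^\infty$, we get $\mathcal D^1\mathcal R^{m-1}\subset\mathcal R^m$. Induction now gives
$$PZ^I\in(Z^I+\mathcal D^{m-1})P+\mathcal R^m.$$

Apply this identity to $u$ in the sense of distributions. Tangent fields preserve $\mathcal F$ and $\mathcal H$ and create no surface terms, so $\mathcal R^mu$ consists of functions. Moreover, $Z(g\delta_\Gamma)=(Zg+cg)\delta_\Gamma$ with $c\in C_b^\infty$. Comparison with (12) gives (13). ∎

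We now introduce weights, with parameters $K,\beta,M\ge1$:
$$\varpi=\min(e^{|x|},R),\qquad\Phi=\varpi\exp\big(e^{-Kt}\omega^{3/2}-\beta t\big),\qquad\Phi_q=\eta_q\,(M\omega)^{\zeta(\rho_q)}\,\Phi.$$
If $\mathcal S$ is ballistic, set $\eta_q=1+\zeta(\rho_{q^-})$ on its upstream side, from which $b$ points toward $\mathcal S$. Everywhere else, set $\eta_q=1$. The weight $\Phi$ is common to all modes, and
$$\Phi\le\Phi_q\le2M\omega\Phi,\qquad\Phi_q=M\omega\Phi\ \text{ on }\{|\rho_q|\le r/2\}.\tag{15}$$

Let $\|\cdot\|$ be the space-time $L^2(\Phi_q)$ norm, and $|\cdot|_0$ the $L^2(\Phi)$ norm on a space-time surface. Put
$$\|u\|_m^2=\sum_{|I|\le m}\|\omega^{1/2}Z^Iu\|^2,\qquad |g|_m^2=\sum_{|I|\le m}|Z^Ig|_0^2,$$
$$e_m(u)^2=\|u\|_m^2+\sum_{|I|\le m}\|YZ^Iu\|^2.$$

**Lemma 4** (Outflow estimate without loss). *Fix $K$ sufficiently large. For every $m$ there are $C_m$ and $\Lambda_m\ge1$ with the following property. If $M\ge1$, $\Lambda\ge\Lambda_m$, and $\beta$ is sufficiently large in terms of $M$ and $\Lambda$, then every $u\in\mathcal H$ satisfies*
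$$\Lambda\|u\|_m^2+e_m(u)^2\le C_m\big(\|F/\omega\|_m\|u\|_m+|g|_m^2\big),\tag{16}$$
$$M|k|_m^2\le C_m\big(\|F/\omega\|_m\,e_m(u)+e_m(u)^2+|g|_m^2\big).\tag{17}$$
*The constant $C_m$ does not depend on $M$, $\Lambda$ or $\beta$.*

*Proof.* Constants $c,C$ are positive and independent of $M,\Lambda,\beta$, while $C_M$ may depend on $M$. In Steps 1 and 2, $w\in\mathcal H$ has data $(F,g,k)$.

*Step 1: energy.* On a cell with outer normal $\mathbf n$, integration by parts gives
$$\begin{aligned}\int Fw\Phi_q={}&\tfrac12\int_{t=T}w^2\Phi_q+\tfrac12\int|Yw|^2\Phi_q+\tfrac12\int w\,Yw\cdot Y\Phi_q\\
&+\tfrac12\int w^2\big((\nabla\cdot b)\Phi_q-\partial_t\Phi_q-b\cdot\nabla\Phi_q\big)\\
&+\int_{\rm boundary}\big(w\gamma(w)-\tfrac12bw^2\big)\cdot\mathbf n\,\Phi_q.\end{aligned}$$
Inside the cell,
$$|\nabla\log\Phi_q|\le Ce^{-Kt}\omega^{1/2}+C_M\omega^{1/4},\qquad-\partial_t\log\Phi_q=\beta+Ke^{-Kt}\omega^{3/2}.$$
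The three volume integrands therefore add up to at least
$$\tfrac38|Yw|^2\Phi_q+\Big(\tfrac\beta2+\big(\tfrac K2-C\big)e^{-Kt}\omega^{3/2}-C_M\omega^{5/4}\Big)w^2\Phi_q.$$
Fix $K>2C$, large enough also that $\partial_t\Phi+b\cdot\nabla\Phi\le C\omega\Phi$. For large $\beta$, the coefficient of $w^2\Phi_q$ exceeds any prescribed multiple of $\omega$ on $[0,T]$.

There are four possibilities for the boundary terms.

- On a diffusive $\mathcal G$, the term vanishes because $w=0$.
- On a ballistic $\mathcal G$, we have $k=(b\cdot\nu)w$. By (15), the term is $\frac12\int k^2M\omega\Phi/(b\cdot\nu)\ge cM|k|_0^2$.
- On a diffusive $\mathcal S$, the two cells contribute $-\int gw\Phi$. The divergence theorem for $\zeta(\rho)w^2\Phi N$ gives $|w|_0^2\le C(\|w\|\|Yw\|+\|w\|_0^2)$. The contribution is thus at least $-|g|_0^2-\frac18\|Yw\|^2-C\|w\|_0^2$.
- On a ballistic $\mathcal S$, let $w_u$ and $w_d$ be the upstream and downstream traces, so that $g=|b\cdot\nu|(w_d-w_u)$. The factor $\eta_q$ makes the contribution
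$$\tfrac12\int|b\cdot\nu|\,(2w_u^2-w_d^2)\,\Phi\ \ge\ -\int\frac{g^2\Phi}{|b\cdot\nu|}\ \ge\ -C|g|_0^2.$$

Let $\iota=1$ if $\mathcal G$ is ballistic and $\iota=0$ otherwise. For large $\beta$, we have proved
$$\Lambda\|w\|_0^2+\tfrac14\|Yw\|^2+c\,\iota M|k|_0^2\le\|F/\omega\|_0\|w\|_0+C|g|_0^2.\tag{18}$$

*Step 2: outflow through a diffusive $\mathcal G$.* Write $w=\rho v$ in the collar, with $\rho=\rho_q$. On $\mathcal G$ we have $k=\frac12a|\nabla\rho|v$. Multiply the equation by $v\phi$, where $\phi=\zeta(4\rho)\Phi$, and integrate over $O=\{0<\rho<r/4\}$ and time.

Since $\partial_t\Phi+b\cdot\nabla\Phi\le C\omega\Phi$, the first-order terms satisfy
$$\int_O\big(\partial_tw+\nabla\cdot(bw)\big)v\phi=\int_O\Big(\tfrac12\rho\phi\,(\partial_t+b\cdot\nabla)v^2+v^2\phi\,\nabla\cdot(\rho b)\Big)\ge-C\int_O\omega v^2\Phi.$$
Using $Yw=vY\rho+\rho Yv$, the second-order term equals
$$\int_{\mathcal G}kv\Phi+\tfrac14\int_O\phi\,\Sigma\nabla\rho\cdot\nabla v^2+\tfrac12\int_O\rho\phi|Yv|^2+\tfrac12\int_Ov\,Yw\cdot Y\phi.$$
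Integrate the second of these terms by parts. Its boundary part is $-\frac14\int_{\mathcal G}a|\nabla\rho|v^2\Phi=-\frac12\int_{\mathcal G}kv\Phi$, and its volume part is bounded by $C\int_O\omega v^2\Phi$. The third term is nonnegative. Since $kv\ge ck^2$, we obtain
$$c|k|_0^2\le\int_O\big(|F||v|+C\omega v^2+C\omega|Yw|^2\big)\Phi.$$

It remains to bound $v$. Suppose that $h$ vanishes on $\mathcal G$ and for $\rho\ge r/2$. Integrating $\rho^{-2}=-N(\rho^{-1})$ against $h^2$ gives Hardy's inequality
$$\|h/\rho\|_{L^2}\le2\|Nh\|_{L^2}+C\|h\|_{L^2}.$$
Take $h=\zeta(2\rho)(M\omega\Phi)^{1/2}w$. Because $|Nw|\le C|Yw|$ and $|\nabla\log(\omega\Phi)|\le C\omega^{1/2}$, this yields $\|v\mathbf 1_O\|\le Ce_0(w)$. Multiplying the estimate for $k$ by $M$ and using (15), we find
$$M|k|_0^2\le C\big(\|F/\omega\|_0+e_0(w)\big)e_0(w).\tag{19}$$

*Step 3: derivatives.* Take $w=Z^Iu$ with $|I|\le m$. By (13),
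$$\|F_I/\omega\|_0\le C\big(\|F/\omega\|_m+e_m(u)\big),\qquad|g_I|_0\le C|g|_m.$$
The triangular form of the $k_I$ gives $|k|_m^2\le C\sum_{|I|\le m}|k_I|_0^2$. Sum (18) over $I$. For $\Lambda\ge\Lambda_m$, the term $Ce_m(u)\|u\|_m$ is absorbed by the left side. This proves (16), and also (17) in the ballistic case. Summing (19) proves (17) in the diffusive case. ∎

In particular, with a larger $C_m$,
$$\Lambda\|u\|_m^2+e_m(u)^2+M|k|_m^2\le C_m\big(\|F/\omega\|_m^2+|g|_m^2\big).\tag{20}$$

Let $\|u\|_{j,m}$ be the sum of the cellwise $L^2(\varpi)$ norms of $\partial^\alpha Z^Iu$, over all space-time derivatives with $|\alpha|\le j$ and all $|I|\le m$.

**Lemma 5** (Normal derivatives). *For $u\in\mathcal H$ and fixed weight parameters,*
$$\|u\|_{j+1,m}\le C\big(\|u\|_{j,m+2}+\|F\|_{j,m}+e_m(u)\big).\tag{21}$$
*The same holds with all norms restricted to an open set.*

*Proof.* Only the collars matter. There, write each derivative as a multiple of $N$ plus a tangent field, and use $[N,Z]\in C_b^\infty N+\mathcal V$ for $Z\in\mathcal V$. Up to terms bounded by $\|u\|_{j,m+1}$, it remains to estimate $\mathcal D^mN^{j+1}u$.

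In a ballistic collar, (14) gives $Nu\in C_b^\infty F+\mathcal D^2u$, and we apply $\mathcal D^mN^j$. In a diffusive collar, it gives $N^2u\in C_b^\infty F+N\mathcal D^1u+\mathcal D^2u$, and for $j\ge1$ we apply $\mathcal D^mN^{j-1}$. For $j=0$ we use $|NZ^Iu|\le C|YZ^Iu|$. All these estimates are pointwise. ∎

**Lemma 6** (Solvability in one mode). *Let $F\in\mathcal F$, and let $g\in H^\infty((-\infty,T)\times\mathcal S)$ vanish for $t<0$. Then some $u\in\mathcal H$ satisfies (12) with these $F$ and $g$.*

*Proof.* We first remove the interface $\mathcal S$. The flow of $\nabla\rho/|\nabla\rho|^2$ gives collar coordinates $(z,y)$, where $y=\rho$ and $z$ ranges over the space-time surface. We seek $\tilde w\sim\sum_iw_i(z)y^i$ such that

- $\gamma(\tilde w)\cdot\nu=g$ at $y=0$;
- $P\tilde w$ has the same Taylor series in $y$ as the jump of $F$.

If $\mathcal S$ is diffusive, set $w_0=0$. The first requirement determines $w_1$. The second determines $w_2,w_3,\dots$, because the coefficient of $\partial_y^2$ in $P$ is bounded away from zero.

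If $\mathcal S$ is ballistic, the first requirement determines $w_0$. In this case $P=(b\cdot\nabla\rho)\partial_y+P'$, where $P'$ is built from $\partial_z$ and $y\partial_y$. The coefficient of $y^i$ in $P'\tilde w$ involves only $w_0,\dots,w_i$, so the second requirement determines $w_{i+1}$.

In both cases the $w_i$ are $H^\infty$ and vanish for $t<0$. Borel's sum $\tilde w=\sum_iw_iy^i\zeta(y/\varepsilon_i)$ converges in every Sobolev norm if $\varepsilon_i\le1$ decreases fast enough. Subtracting $\tilde w\mathbf 1_{\{y<0\}}\in\mathcal H$ reduces the problem to $g=0$ and $F\in H^\infty((-\infty,T)\times X_q)$. We may now regard $\mathcal S$ as empty.

If $\mathcal G$ is ballistic, it suffices to extend $F$ to $\mathbb R^n$, solve there, and restrict the solution to $X_q$. So we may suppose that $\mathcal G$ is diffusive or empty.

Replace $\sigma$ by $(\sigma,\sqrt\varepsilon I)$, keeping $b$. The resulting Dirichlet problem is uniformly parabolic, with $C_b^\infty$ coefficients, a uniformly smooth boundary, and an $H^\infty$ source vanishing for $t<0$. Such a problem has an $H^\infty$ solution vanishing for $t<0$ [19, Ch. IV]. The constants in Lemmas 3–5 involve $\sigma$ only through its $C_b^\infty$ bounds and the lower bound on $|Y\rho|$, so they are uniform for $0<\varepsilon\le1$. By (20) and (21), the solutions are bounded in every $H^m$. A weak limit as $\varepsilon\to0$ is the required $u$. ∎

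### C. Proof of Theorem 1 (Piecewise Smooth Density)

*Step 1: initial data.* Borel's construction in $t$ gives cellwise smooth functions $p_q^\flat$, supported in a fixed ball, with the formal Taylor series determined by the initial density. By compatibility, no coefficient of this series jumps across a diffusive surface, so neither does $p_q^\flat$. For $t\ge0$, set
$$F_q^0=(\mathcal Kp^\flat)_q-\{P_qp_q^\flat\},\qquad g_q^0=\gamma_{q^-}(p_{q^-}^\flat)\cdot\nu-[\gamma_q(p_q^\flat)]\cdot\nu.$$
These functions vanish to infinite order at $t=0$, and we extend them by zero. They are unaffected by the truncation of Appendix B once $R$ is large.

*Step 2: iteration.* By Lemma 6, choose $u_q^i\in\mathcal H$ with data $(F_q^i,g_q^i,k_q^i)$, where
$$F_q^{i+1}=(\mathcal Ku^i)_q,\qquad g_q^{i+1}=k_{q^-}^i.$$
We check that $\mathcal K$ respects our spaces. If $q^+=q^-$, then modes $q$ and $q^+$ have the same two surfaces, and their tangent fields commute with $\mathbf 1_{X_q\cap X_{q^+}}$. Otherwise, $\ell_q\mathbf 1_{X_{q^+}}$ is smooth, and near its support $\mathcal G_q$ is the only surface of either mode. In both cases $F_q^{i+1}\in\mathcal F$. By (15),
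$$\sum_q\|(\mathcal Ku)_q/\omega\|_m^2\le CM\sum_q\|u_q\|_m^2.$$
For the same reasons, $\mathcal K$ is bounded in the norms $\|\cdot\|_{j,m}$.

The two norms $|\cdot|_m$ on $\mathcal G_q$, defined by modes $q$ and $q^+$, are equivalent with constants independent of the weight parameters. Indeed, both use $\Phi$, and each family of fields generates all tangent fields of the surface.

Let $E_i$ be the sum over $q$ of the left side of (20) for $u_q^i$. Then
$$E_{i+1}\le C\Big(\frac M\Lambda+\frac1M\Big)E_i,$$
with $C$ independent of $M,\Lambda,\beta$. Choose $M$, then $\Lambda$, then $\beta$, so that $E_{i+1}\le E_i/2$.

The iterates themselves do not depend on $m$ or on these parameters. Different parameters give equivalent norms on $[0,T]$, uniformly in $R$. Hence $\sum_ie_m(u_q^i)<\infty$ for every $m$. Summing (21) over $i$ and $q$, and using induction on $j$, gives
$$\sum_i\|u_q^i\|_{j,m}<\infty\qquad\text{for all }j,m,$$
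with bounds independent of $R$. Therefore $p^R=p^\flat+\sum_iu^i$ solves the truncated problem (4)–(7) on $[0,T]$ with the given initial value.

*Step 3: removal of the truncation.* As $R\to\infty$, a subsequence of $p^R$ converges with all derivatives on compact subsets of each closed cell. The limit $p$ solves (4)–(7) with the original drift. By Fatou's lemma, all its cellwise derivatives belong to $L^2(e^{|x|})$. Sobolev's inequality gives the stated pointwise decay.

Assumption 1 implies that the area of a surface inside a ball grows at most polynomially with the radius. Hence $k_q$ is integrable, as are $p_q$ and its gradient. Lemma 2 identifies $p$ as the density on $[0,T)$ and gives uniqueness. Since $T$ is arbitrary, the theorem follows. ∎

### D. Proof of Theorem 2 (Necessity)

We construct an initial density that forces $k_q(z_0)>0$. Until the last step, all quantities refer to mode $q$.

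*Step 1: a barrier.* Put $h=\rho+K\rho^2$, so that $\mathcal Mh=(1+2K\rho)\mathcal M\rho+K|Y\rho|^2$. Since $z_0$ is an exit point, there are $K\ge0$ and $c,r>0$ such that $\mathcal Mh\ge3c$ whenever $|x-x_0|\le r$ and $|t-t_0|\le r$. Take $r$ so small that the ball lies in the collar.

Choose $A$ with $Ar^4>\sup_{|x-x_0|\le r}h$. For $0<\tau<r$ and $s=t_0-\tau$, define
$$w=h-c(t_0-t)-\Psi,\qquad\Psi=Ae^{(t-s)/\tau}|x-x_0|^4,$$
on $\mathcal C=\{s\le t\le t_0,\ |x-x_0|\le r,\ \rho\ge0\}$. With $d=|x-x_0|$, we have
$$(\mathcal M-\partial_t)\Psi\le Ae^{(t-s)/\tau}(Cd^2-d^4/\tau)\le eAC^2\tau/4.$$
For small $\tau$, it follows that $(\mathcal M-\partial_t)w\ge c$ on $\mathcal C$. Moreover, $w\le0$ on the lateral boundary of $\mathcal C$, and the set $\{w(s,\cdot)\ge0\}$ is a compact subset of $\{\rho>0,\ d<r\}$. Choose an interior density, concentrated in mode $q$, that is positive on this set.

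Suppose that it produces a classical density $p$. Lemma 1 applies. For a large constant $C'$, the function $v=e^{C't}p_q\ge0$ satisfies
$$(\partial_t-\mathcal M)v\ge0\quad\text{on }\mathcal C\cap\{t>s\}.\tag{22}$$
For small $\varepsilon>0$, we have $v\ge\varepsilon w$ on the parabolic boundary. Since $(\partial_t-\mathcal M)(v-\varepsilon w)>0$, the minimum of $v-\varepsilon w$ cannot be attained elsewhere. Thus $v\ge\varepsilon w$ on $\mathcal C$.

If $v(z_0)=0$, then $z_0$ minimizes $v$ on the space-time surface. Since $w(t_0,x)=\rho(x)+O(d^2)$, we conclude that
$$v(z_0)=0\quad\Longrightarrow\quad\partial_tv(z_0)=0,\quad\nabla v(z_0)=\kappa\nabla\rho(x_0)\ \text{ with }\kappa\ge\varepsilon.\tag{23}$$

*Step 2: mode $q$.* If $a_q(z_0)>0$, the surface is diffusive near $z_0$. By (5), $v(z_0)=0$, and (23) gives $k_q(z_0)>0$.

Now let $a_q(z_0)=0$, and suppose that $v(z_0)=0$. The function $v(t_0,\cdot)-\kappa\rho$ has zero gradient at $x_0$, and its restriction to the surface has a minimum there. Its Hessian is therefore nonnegative on tangent vectors, which include the columns of $\sigma(z_0)$. Hence $\mathcal Mv(z_0)\ge\kappa\,\mathcal M\rho(z_0)>0$. This contradicts (22) and (23).

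So $p_q>0$ near $z_0$, and (5) forces $a_q=0$ on the surface near $z_0$. By (8), $b_q\cdot\nu>0$ there. The surface is thus ballistic near $z_0$, and $k_q(z_0)=(b_q\cdot\nu)p_q>0$.

*Step 3: mode $q^+$.* If $a_{q^+}(z_0)>0$, the surface is diffusive near $z_0$. Otherwise $\Sigma_{q^+}\nu=0$ at $z_0$, and (7) reads
$$(b_{q^+}\cdot\nu)\,[p_{q^+}]=k_q>0\quad\text{at }z_0.$$
Both factors on the left are then nonzero near $z_0$. Condition (6) forces $a_{q^+}=0$ there, so the surface is ballistic near $z_0$. This proves (a).

For (b), assume statement 1. By (a), for each of the two modes, the sets $\{a>0\}$ and $\{a=0\}$ are both open in the connected set $\mathbb R\times\mathcal G_q$. One of them is empty, and (a) gives pure type. Statement 2 implies statement 3 by compactness and Theorem 1. Statement 3 contains statement 1. ∎

### E. Proof of Theorem 3 (Arbitrary Initial Laws)

We use two consequences of the bracket condition [20]. First, $P+c$ is hypoelliptic for smooth $c$. Second, for each compact set there are $C,\kappa>0$ such that
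$$\|w\|_{H^\kappa}\le C\big(\|Pw\|_{L^2}+\|w\|_{L^2}\big)\tag{24}$$
for all smooth $w$ supported in that set.

We first show that, on compact sets at positive times, the densities of Theorem 1 satisfy cellwise Sobolev bounds that do not depend on the initial density.

*Step 1: localization.* Let $B_s$, $1\le s\le2$, be concentric space-time balls with radii proportional to $s$ and closures in $(0,T)\times\mathbb R^n$. Take them so small that $B_2$ meets at most one surface of each mode. Fix $m$, the parameters of Lemma 4, and an $R$ for which the truncation does not affect $B_2$. On $B_2$, the weights are comparable to one. Put
$$\mathcal E(s)=1+\sum_q\sum_{|I|\le m}\big(\|Z^Ip_q\|_{L^2(B_s)}+\|YZ^Ip_q\|_{L^2(B_s)}\big).$$
For $s<s'$, let $\mathcal N=(s'-s)^{-m-2}\mathcal E(s')\ge1$. Choose a standard cutoff $\phi\in C_c^\infty(B_{s'})$ equal to one on $B_s$.

The function $u=\phi p_q\in\mathcal H$ has data
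$$F=\phi(\mathcal Kp)_q+[P,\phi]p_q,\qquad g=\phi k_{q^-},\qquad k=\phi k_q.$$
Thus $\|F/\omega\|_m+e_m(u)\le C\mathcal N$. Let $w=Z^Iu$ with $|I|\le m$, and fix an integer $l>m+n+1$. Lemma 3, and the fact that $p(t,\cdot)$ has mass one, give
$$\|w\|_{L^2}+\|Yw\|_{L^2}+\|\{Pw\}\|_{L^2}\le C\mathcal N,\qquad\|w\|_{H^{-l}}\le C.\tag{25}$$

*Step 2: a sublinear bound.* We claim that, for $0<\varepsilon\le r/2$,
$$\int_{|\rho|<\varepsilon}w^2\le C\varepsilon\mathcal N^2.\tag{26}$$
Work on one side of the surface, and put $\psi=\zeta(\rho)\min(|\rho|/\varepsilon,1)$. This function vanishes on the surface, and $N\psi=\pm\varepsilon^{-1}\mathbf 1_{\{|\rho|<\varepsilon\}}+O(1)$.

In the diffusive case, (26) follows from $\int w^2N\psi=-\int\psi(2wNw+w^2\nabla\cdot N)$. In the ballistic case, the identity in Step 1 of Lemma 4, with weight $\psi$, gives
$$\int w^2\,b\cdot\nabla\psi=\int\big(\psi|Yw|^2+w\,Yw\cdot Y\psi+\psi w^2\nabla\cdot b-2\psi w\{Pw\}\big).$$
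Here $Y\psi$ is bounded independently of $\varepsilon$, because $Y\rho=O(\rho)$. Also, $b\cdot\nabla\rho$ has a fixed sign and is bounded away from zero. This proves (26).

Next, let $w_\varepsilon=w\prod_\rho(1-\zeta(r\rho/\varepsilon))$, which is smooth and compactly supported. By (24) and (25),
$$\|w_\varepsilon\|_{H^\kappa}\le C\varepsilon^{-2}\mathcal N,\qquad\|w_\varepsilon\|_{H^{-l}}\le C\varepsilon^{-l}.$$
Interpolation and (26) give, with $\vartheta_0=\kappa/(\kappa+l)$,
$$\|w\|_{L^2}\le C\big(\varepsilon^{1/2}\mathcal N+\varepsilon^{-l}\mathcal N^{1-\vartheta_0}\big).$$
Choose $\varepsilon=\frac r2\mathcal N^{-\vartheta_0/(2l)}$. Then $\|u\|_m\le C\mathcal N^{1-\vartheta}$ in every mode, for some $\vartheta\in(0,1)$.

*Step 3: closing the estimate.* If $B_2$ does not meet $\mathcal S_q$, then $g=0$, and (16) and (17) give
$$e_m(u)^2\le C\mathcal N^{2-\vartheta},\qquad|\phi k_q|_m^2\le C\mathcal N^{2-\vartheta/2}.$$
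If $B_2$ meets $\mathcal S_q=\mathcal G_{q^-}$, it does not meet $\mathcal S_{q^-}$. The preceding bound then applies to $g=\phi k_{q^-}$, and (16) gives $e_m(u)^2\le C\mathcal N^{2-\vartheta/2}$. Hence
$$\mathcal E(s)\le C(s'-s)^{-m-2}\,\mathcal E(s')^{1-\vartheta/4}.$$
Iterate along $s_i=2-2^{-i}$. Since $\mathcal E(2)$ is finite by Theorem 1,
$$\log\mathcal E(1)\le\sum_{i\ge0}(1-\vartheta/4)^i\log\big(C\,2^{(i+1)(m+2)}\big).$$
The right side is finite and independent of the initial density. As $m$ is arbitrary, the local form of (21) bounds all cellwise derivatives on $B_1$.

*Step 4: general initial laws.* The kernel $U(z,\cdot)$ of Appendix A solves $(P+\bar\lambda)U(z,\cdot)=\delta_z$. It is smooth off $z$ by hypoellipticity and has no atom at $z$, so it is absolutely continuous. By the strong Markov property at the switching times, the space-time occupation measure of the SHS is absolutely continuous as well. Thus the law at almost every time $s>0$ has a density.

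Approximate this density in $L^1$ by interior densities, and apply Theorem 1 from time $s$. The resulting laws converge in total variation at all later times. By Step 3, their densities converge with all derivatives on compact subsets of $(s,\infty)\times\bar X_q^i$. The limit satisfies (4)–(7), and $s$ can be taken arbitrarily small. ∎

### F. Proof of Proposition 1 (Clustering)

Choose $\eta$ positive near a given compact set of parameters, and apply Theorem 1 to the augmented SHS. The fluxes have no $\theta$-components. Hence the slice of the augmented density at each fixed $\theta$ satisfies (4)–(7) for that parameter. Where $\eta>0$, Lemma 2 identifies this slice as $\eta(\theta)p(t,x|\theta)$. This proves joint smoothness, with exponential decay in $x$.

The cells depend on $\theta$, so some care is needed to differentiate their integrals. Let
$$V_i=-\sum_\rho\zeta(\rho)\,\frac{\partial_{\theta_i}\rho}{|\nabla_x\rho|^2}\,\nabla_x\rho.$$
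Uniform pure type bounds $|\nabla_x\rho|$ below on the collars, and $\partial_{\theta_i}+V_i\cdot\nabla_x$ is tangent to both surfaces. The transport formula on each cell gives
$$\partial_{\theta_i}\int p_q\,dx=\int\big(\partial_{\theta_i}p_q+\nabla_x\cdot(V_ip_q)\big)\,dx.$$
The new integrand has the same smoothness and decay, so the formula can be iterated. Thus $y$ is smooth.

Finally, expand $y(t|\theta^i)$ about $\bar\theta^j$ for $i\in\mathcal I_j$. The linear terms sum to zero in each cluster, and the Hessian in $\theta$ is bounded on $[0,T]\times\Theta$. This gives (10). ∎
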